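# Model averaging for treatment effects: sharp limits on the number of covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Weights for averaging estimators of conditional treatment effects can be chosen by a Mallows-type criterion computed from matched pairs. This choice is known to be asymptotically optimal when the number $p$ of covariates grows very slowly with the sample size $n$. We determine how far that restriction can be relaxed. We consider linear candidate models, regression functions on $[0,1]^p$ with bounded partial derivatives, and covariate densities that lie, in both groups, between a small fixed constant and a bound $B\in[e,\infty]$. Put $\kappa=\min(p,\log B)$, and suppose that the oracle risk per pair is bounded below by a small constant. Then a uniformly asymptotically optimal weight choice exists if and only if $\kappa n^{-1/p}\to0$. The matching criterion has this property if and only if $(\kappa p)^{1/2}n^{-1/p}\to0$. For bounded $B$, matching therefore stops near $p=2\log n/\log\log n$, a new criterion works for all $p=o(\log n)$, and no method goes further. The new criterion does not require knowledge of $B$. We also give bounds for a vanishing oracle risk.

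**Keywords** Model average · Treatment effects · Asymptotic optimality · Diverging dimension · Lower bound

## 1 Introduction

In an observational study, unconfounded assignment becomes more credible as more covariates are recorded. Each added covariate, however, makes it harder to find a control that resembles a given treated individual. This matters when estimators of a treatment effect are to be combined, because matched differences are a standard substitute for the unobserved individual effects.

For ordinary regression, Hansen (2007) and Wan et al. (2010) proved the asymptotic optimality of Mallows model averaging, and Peng (2026) showed that it attains the minimax aggregation rate. For treatment effects, Rolling and Yang (2014) selected a model by partitioning the covariate space and matching within cells, and Rolling et al. (2019) used matching to combine models. Zhao et al. (2024) built a Mallows-type criterion on such a partition and proved that the resulting method, called OPT, is asymptotically optimal. Shi et al. (2023) gave a jackknife version. Lan and Syrgkanis (2023) used a doubly robust loss, with a remainder that depends on the accuracy of nuisance estimates.

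Two assumptions of Zhao et al. (2024) restrict the dimension. Their Condition (20) is equivalent to $p=o(\log n)$, and they proposed weakening it as a problem for further work. Their Condition (14) requires the oracle risk per matched pair to dominate $p^2h^2$, where $h\asymp(\log n/n)^{1/p}$ is the side of a cell.

In this paper, we show that the correct power of $p$ depends on the upper bound $B$ of the covariate densities, through $\kappa=\min(p,\log B)$.

- For OPT, the factor $p^2$ can be replaced by $\kappa p$ and, when $p\ge3$, by nothing of smaller order.
- A criterion based on balanced series regression reduces the factor to $\kappa^2$.
- In a range of diverging dimensions, no weight choice improves on $\kappa^2$. This range is wide enough to settle the case of a non-vanishing oracle risk completely.

In that case, their Condition (14) is the exact limit when $B=\infty$, and their Condition (20) is the exact limit when $B$ is bounded. In particular, the latter cannot be weakened in this model.

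Minimax rates for conditional treatment effects in fixed dimension were studied by Gao and Han (2020), Kennedy et al. (2024) and Liu and Neykov (2026). Rates of that kind do not distinguish $p^2$, $\kappa p$ and $\kappa^2$. In growing dimension, Bizeul and Klartag (2025) obtained minimax rates for Lipschitz regression under log-concave designs with subexponential sample sizes. Cytrynbaum (2026) found a barrier at $p\asymp\log n$ for a different problem, that of attaining the efficiency bound by experimental design. The closest antecedent of our upper bound is the $L^2$ approximation theorem of Hsu et al. (2021), which already points to $p=o(\log n)$ for bounded $B$. To obtain a logarithmic dependence on $B$, we prove an exponential tail bound for the approximation error with constants free of $p$.

Section 2 sets out the model. Section 3 analyses the two criteria and states the lower bound. Section 4 derives the admissible number of covariates, and Section 5 discusses limitations. Proofs are collected in the Appendix.

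## 2 Model framework

Let $(Y_i,T_i,u_i)$, $1\le i\le n$, be independent and identically distributed, with $T_i\in\{t,c\}$, $u_i\in[0,1]^p$ and $p=p_n\ge2$. We assume that

$$Y_i=f_{T_i}(u_i)+\varepsilon_i,\qquad E(\varepsilon_i\mid u_i,T_i)=0,\qquad E(\varepsilon_i^2\mid u_i,T_i)\le1. \tag{1}$$

Under unconfounded assignment, the treatment effect is $\Delta=f_t-f_c$. Define $g_t,g_c$ by $P(u_i\in Q,T_i=a)=\int_Qg_a$. Let $\mathcal P_n$ be the class of distributions that satisfy (1) and

$$|f_a(u)-f_a(v)|\le\|u-v\|_1,\qquad \underline c\le g_a\le B,\qquad a\in\{t,c\}. \tag{2}$$

Here $\underline c\in(0,1/8]$ is fixed and $B=B_n\in[e,\infty]$. The first condition bounds each partial derivative by one, and yields the matching bias bound (11) of Zhao et al. (2024). No smoothness of the propensity score is assumed. Throughout,

$$\kappa=\min(p,\log B)\in[1,p].$$

Put $N=\underline cn/(2\log n)$. If $N^{1/p}\ge2$, divide $[0,1]^p$ into cubes of side $h=1/\lfloor N^{1/p}\rfloor$. This is the partition of Zhao et al. (2024), with a deterministic quantity in place of the smaller group size. If $N^{1/p}<2$, that partition has a single cell, and we instead halve the first $\lfloor\log_2N\rfloor$ coordinates. In both cases the cells $Q_1,\dots,Q_{n_2}$ have equal volume, and $N^{1/2}\le n_2\le N$ for large $n$. When $p=o(\log n)$, we have $h\asymp(\log n/n)^{1/p}\to0$.

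From each $Q_m$, one treated observation $(u_m^t,Y_m^t)$ and one control $(u_m^c,Y_m^c)$ are drawn at random. This is possible with probability tending to one (Appendix A.1), and conventions on the exceptional event are immaterial.

Each of the $K$ candidate models contains an intercept and a subset of the covariates, and is fitted by least squares separately in the two groups. Let $\hat\Delta^{(k)}$ be the difference between the two fits, and let $H_n$ be the unit simplex in $\mathbb R^K$. Identifying a function with its values at $u_1^t,\dots,u_{n_2}^t$, write

$$\hat\Delta(w)=\sum_kw_k\hat\Delta^{(k)},\qquad L_n(w)=\|\hat\Delta(w)-\Delta\|^2,\qquad R_n(w)=E\{L_n(w)\mid U\},$$

where $U$ consists of the covariates, the treatment labels and the pairing. Set $L_n^*=\inf_{H_n}L_n(w)$ and $\xi_n=\inf_{H_n}R_n(w)$. A weight choice is any possibly randomised rule that maps the data and the candidate list to $H_n$.

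**Definition 1** A weight choice $\hat w$ is *asymptotically optimal at level $r_n$* if, for every sequence of candidate lists and every $\epsilon>0$,

$$\sup_{P\in\mathcal P_n}P\{\xi_n\ge n_2r_n,\ L_n(\hat w)>(1+\epsilon)L_n^*\}\to0.$$

Our negative results use only two candidates. Model $M_1$ contains an intercept, and model $M_2$ contains an intercept and the first covariate. These are the first two models in Table 1 of Zhao et al. (2024).

## 3 Weight choice and asymptotic optimality

All limits are taken as $n\to\infty$, and all results hold along subsequences. The stochastic upper bounds are uniform over $\mathcal P_n$ and over candidate lists.

### 3.1 Partition and match

Let $\tilde Y_m=Y_m^t-Y_m^c$. Write $z_k(u)$ for the regressor vector of model $k$, and $S_{ak}=\sum_{T_i=a}z_k(u_i)z_k(u_i)'$. The OPT weight $\hat w$ minimises

$$C_n(w)=\|\hat\Delta(w)-\tilde Y\|^2+2\sum_kw_k\sum_{a\in\{t,c\}}\sigma_a^2\sum_mz_k(u_m^t)'S_{ak}^{-1}z_k(u_m^a). \tag{3}$$

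The $\sigma_a^2$ are the error variances in the two groups. Any substitutes that are bounded in probability may be used.

**Theorem 1** *Let $p=o(\log n)$.*

*(i) The OPT weight satisfies*

$$L_n(\hat w)^{1/2}\le(L_n^*)^{1/2}+O_p\{(n_2\kappa p)^{1/2}h\}.$$

*It is asymptotically optimal at level $r_n$ if $\kappa ph^2=o(r_n)$.*

*(ii) Let $p\ge3$, $r_n\le1/24$ and $r_n=O(\kappa ph^2)$. For the candidates $M_1,M_2$, there are $P_n\in\mathcal P_n$ with standard normal errors such that $P_n(\xi_n\ge n_2r_n)\to1$ and $L_n(\hat w)/L_n^*$ converges in probability to a constant greater than one.*

***Proof*** See Appendix A.2. □

***Remark 1*** With $n_2$ written for its order $n/\log n$, Condition (14) of Zhao et al. (2024) reads $p^2h^2=o(\xi_n/n_2)$. For bounded $B$, Theorem 1 removes one factor of $p$. Part (ii) shows that removing the other requires a different criterion.

### 3.2 A balanced weight choice criterion

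For $k\in\{0,1,\dots\}^p$, let $\phi_k$ be $\prod_j\cos(\pi k_ju_j)$, normalised in $L^2[0,1]^p$. Let $V_J$ be the span of the $\phi_k$ with $\|k\|_2^2\le pJ^2$, and let $\phi$ be the vector of these functions. We take $J=\underline c/(100h)$.

Assign numbers $\gamma_i\ge0$ to the controls so as to minimise $\Gamma=\max_i\gamma_i$, subject to

$$\sum_{T_i=c}\gamma_i\phi(u_i)\phi(u_i)'\succeq\sum_{T_i=t}\phi(u_i)\phi(u_i)',\qquad \sum_{T_i=c}\gamma_i\le5n,\qquad \Gamma\le4e^p/\underline c. \tag{4}$$

This is a semidefinite programme that involves neither the responses nor the pairing. If it has several solutions, take the one of least Euclidean norm. Let $\tilde f_c$ minimise $\sum_{T_i=c}\gamma_i\{Y_i-v(u_i)\}^2$ over $v\in V_J$. By (4), its values at the treated observations are unique. Define

$$\check Y_m=Y_m^t-\tilde f_c(u_m^t),\qquad \tilde w\in\operatorname*{argmin}_{w\in H_n}\|\hat\Delta(w)-\check Y\|^2. \tag{5}$$

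If (4) is infeasible, let $\tilde w$ be the OPT weight.

**Theorem 2** *Let $p=o(\log n)$. Then*

$$L_n(\tilde w)^{1/2}\le(L_n^*)^{1/2}+O_p(n_2^{1/2}\kappa h).$$

*The choice $\tilde w$ is asymptotically optimal at level $r_n$ if $\kappa^2h^2=o(r_n)$.*

***Proof*** See Appendix A.3. □

***Remark 2*** The rule does not use $B$. Theorems 1(i) and 2 allow all $2^p$ subsets as candidates, and heteroskedastic errors with only two moments. Programme (4) is related to the stable balancing weights of Zubizarreta (2015) and the weighted least squares of Cohen and Migliorati (2017).

### 3.3 A lower bound for all weight choices

**Theorem 3** *Let $p\to\infty$ and $r_n\le1/24$. Assume either*

*(a) $\log n=O(pe^{\kappa/8})$ and $r_n=O(\kappa^2n^{-2/p})$; or*

*(b) $r_n=O(\kappa^2n^{-(2+\eta)/p})$ for some fixed $\eta>0$.*

*Then there is $\epsilon>0$ such that every weight choice $\bar w$ for the candidates $M_1,M_2$ satisfies*

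$$\liminf_n\ \sup_{P\in\mathcal P_n}P\{\xi_n\ge n_2r_n,\ L_n(\bar w)>(1+\epsilon)L_n^*\}\ge\tfrac12. \tag{6}$$

*This remains true if the errors are standard normal and the marginal covariate density is known. Under (b), the propensity score may also be restricted to $[1/2,7/8]$. If $\kappa$ is bounded, the covariates may also be taken to be uniform.*

***Proof*** See Appendix A.4. □

***Remark 3*** The factor $\kappa$ has a geometric explanation. An $\ell_1$ ball of volume $1/n$ has radius of order $pn^{-1/p}$, so a function satisfying (2) can reach that height inside a region containing almost no observations. However, all but a fraction $e^{-\kappa}$ of the ball lies within $O(\kappa n^{-1/p})$ of its surface. The density bound limits how much probability can be placed deeper.

***Remark 4*** The proof uses padded random partitions from metric geometry (Calinescu et al. 2005; Lee and Naor 2005). Linking an irregular propensity score to an irregular regression function goes back to Robins and Ritov (1997). Moment matching with Chebyshev polynomials is used by Wu and Yang (2019), and Zeng et al. (2024) apply moment matching to treatment effects with discrete covariates.

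## 4 The admissible number of covariates

**Theorem 4** *(i) Fix $r\in(0,1/24]$, and let $p_n\ge2$ and $B_n\in[e,\infty]$ be arbitrary. A weight choice that is asymptotically optimal at level $r$ exists if and only if*

$$\kappa n^{-1/p}\to0.$$

*OPT is asymptotically optimal at level $r$ if and only if $(\kappa p)^{1/2}n^{-1/p}\to0$.*

*(ii) Let $r_n\le1/24$ and $\log n=O(pe^{\kappa/8})$. A weight choice that is asymptotically optimal at level $r_n$ exists if and only if $\kappa^2n^{-2/p}=o(r_n)$.*

*In both parts, $\tilde w$ is asymptotically optimal whenever any weight choice is.*

***Proof*** See Appendix A.5. □

Table 1 illustrates part (i). An entry $Cq_n$ means that, for each fixed $\eta>0$, optimality holds when $p\le(1-\eta)Cq_n$ and fails when $p\ge(1+\eta)Cq_n$.

**Table 1** Limits on $p$ at a fixed level, where $q_n=\log n/\log\log n$

| Density bound | Condition (14) of Zhao et al. | Limit for OPT | Limit for all methods |
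|---|---|---|---|
| $B$ bounded | $q_n$ | $2q_n$ | $p=o(\log n)$ |
| $\log B=p^\omega$, $0<\omega<1$ | $q_n$ | $2q_n/(1+\omega)$ | $q_n/\omega$ |
| $B=\infty$ | $q_n$ | $q_n$ | $q_n$ |

***Remark 5*** By Theorem 3(b), the last column is unchanged if the propensity score is known to lie in $[1/2,7/8]$. Thus $p=o(\log n)$ is necessary even with uniform covariates, strong overlap, normal errors and two candidates. For $B=\infty$ and $p\ge8\log\log n$, part (ii) shows that the requirement $p^2h^2=o(r_n)$ is necessary at every level $r_n\le1/24$.

## 5 Discussion

We have found the exact range of dimensions in which asymptotically optimal averaging is possible under (2) at a fixed level of oracle risk. Several questions are not settled here.

Theorem 3 does not cover fixed $p$. For vanishing levels and diverging $p$ outside the range of Theorem 4(ii), our bounds differ by a factor $n^{\eta/p}$, with $\eta$ arbitrarily small. The least favourable propensity scores are irregular, so the lower bound says nothing about experiments with known assignment probabilities.

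Uniform density bounds are also restrictive when $p$ is large, and it would be useful to replace them by conditions on the dependence among covariates. Finally, the constants in Section 3.2 were chosen for the proof, and we make no claim about finite-sample performance.

## Appendix

The letter $C$ denotes constants that do not depend on $n$, $p$ or $B$. In the examples, $x_j=x_j(u)=u_j-1/2$ denotes the centred $j$th coordinate.

### A.1 Preliminaries

The number of observations from either group in a cell is binomial, with mean at least $\underline cn/n_2\ge2\log n$. By Chernoff's bound, it is below one tenth of its mean with probability at most $n^{-1.3}$. Hence, with probability tending to one,

$$\text{every cell contains at least }\underline cn/(10n_2)\text{ members of each group}. \tag{7}$$

We work on this event. Given the cell counts, the $u_m^a$ are independent, with densities proportional to $g_a$ on $Q_m$.

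**Lemma 1** *Suppose that all candidates use covariates from a set of size $q$, where $1\le q=o(\log n)$. Let $\Pi$ be the orthogonal projector in $\mathbb R^{n_2}$ onto the affine functions of these covariates.*

*(i) The penalty in (3) is $O_p(1)$, uniformly in $w$.*

*(ii) We have $\sup_w|L_n(w)^{1/2}-R_n(w)^{1/2}|=O_p(q^{1/2})$.*

*(iii) Let $y\in\mathbb R^{n_2}$. If $\bar w$ minimises $\|\hat\Delta(w)-y\|^2$ plus a penalty of absolute value at most $b$, then*

$$L_n(\bar w)^{1/2}\le(L_n^*)^{1/2}+2\|\Pi(y-\Delta)\|+(2b)^{1/2}.$$

***Proof*** Let $z$ consist of $1$ and the $q$ relevant functions $\sqrt{12}x_j$. Then $\|z\|^2\le3q+1$ and $\int zz'g_a\succeq\underline cI$. Chebyshev's inequality in the Frobenius norm gives $\sum_{T_i=a}z(u_i)z(u_i)'\succeq(\underline cn/2)I$ with probability tending to one. On this event, for large $n$, every affine function $v$ of the $q$ covariates satisfies

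$$n_2\sup_uv(u)^2\le\frac{3q+1}{\log n}\sum_{T_i=a}v(u_i)^2\le\sum_{T_i=a}v(u_i)^2. \tag{8}$$

Thus $z_k(u)'S_{ak}^{-1}z_k(u)\le1/n_2$ for all $u,a,k$. The Cauchy–Schwarz inequality gives (i).

In each group, project the error vector onto the affine functions of all $q$ covariates. Let $\Theta$ be the sum of the norms of these two projections, so that $E(\Theta^2\mid U)\le4(q+1)$. Projection onto a submodel has no larger norm. Hence (8) gives $\|\hat\Delta(w)-E\{\hat\Delta(w)\mid U\}\|\le\Theta$ for every $w$. The triangle inequality gives (ii).

For (iii), replacing $y$ by $\Delta+\Pi(y-\Delta)$ changes the criterion by a quantity free of $w$. Compare $\bar w$ with a minimiser of $L_n$ and apply the triangle inequality twice. □

When $p=o(\log n)$, we have $n_2h^2=h^{2-p}\ge p/2$. If also $h^2=o(r_n)$, Lemma 1(ii) shows that $L_n^*\ge\{1-o_p(1)\}n_2r_n$ on the event $\xi_n\ge n_2r_n$. The optimality assertions in Theorems 1(i) and 2 therefore follow from the displayed inequalities.

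### A.2 Proof of Theorem 1

*Part (i).* Let $X$ be $f_c$ minus its Lebesgue average over $Q_m$. Changing one coordinate within $Q_m$ changes $X$ by at most $h$. Under the uniform law on $Q_m$, the bounded differences inequality (McDiarmid 1989) gives

$$P(X^2>y)\le2\exp\{-2y/(ph^2)\}.$$

The density of $u_m^a$ is at most $B/\underline c$ times the uniform density. For finite $B$, it follows that

$$EX(u_m^a)^2\le\int_0^\infty\min\Big\{1,\frac{2B}{\underline c}e^{-2y/(ph^2)}\Big\}\,dy=\frac{ph^2}{2}\Big(1+\log\frac{2B}{\underline c}\Big).$$

Also $|X|\le ph$. Hence $b_m=f_c(u_m^t)-f_c(u_m^c)$ satisfies $Eb_m^2\le C\kappa ph^2$.

The vector $\tilde Y-\Delta$ is the sum of $(b_m)$ and a conditionally centred vector with covariance at most $2I$. Since $\Pi$ has rank at most $p+1$,

$$\|\Pi(\tilde Y-\Delta)\|^2=O_p(n_2\kappa ph^2+p).$$

Lemma 1 completes the proof of (i).

*Part (ii).* Increasing $r_n$ strengthens the claim, so we may assume $r_n\ge\min(\kappa ph^2,1/24)$. Since $p\ge3$, this gives $n_2r_n\to\infty$. Put

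$$G(u)=h\sum_{j=3}^p\Big\{\operatorname{dist}(u_j/h,\mathbb Z)-\frac14\Big\},\qquad\delta=\frac{h(\kappa p)^{1/2}}{90}.$$

Under the uniform law on any cell, the terms in braces are independent and uniform on $[-1/4,1/4]$.

Divide these terms into $k=\lceil\kappa/3\rceil\le p-2$ blocks, each of size at least $p/(6k)$. A block sum is symmetric and has kurtosis at most three. By the Paley–Zygmund inequality, it exceeds one third of its standard deviation with probability at least $(8/9)^2/6>1/8$. If all blocks do so, then

$$G\ge\frac{kh}{3}\Big(\frac{p}{288k}\Big)^{1/2}\ge\delta.$$

Thus $A=\{G\ge\delta\}$ occupies the same fraction $|A|\ge8^{-k}$ of every cell.

Let $F$ be $G/\delta$ truncated to $[-1,1]$. Put $\rho=(24r_n)^{1/2}\le1$ and $\lambda=c_1\rho$. Since $\rho=O(\delta)$, we can fix $c_1\in(0,1]$ so that $\lambda\le\delta$. Define

$$g_c=\tfrac12,\qquad g_t=\tfrac14(1+1_A/|A|),\qquad f_c=\lambda x_1F,\qquad f_t=f_c+\rho x_2.$$

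Both regression functions are 1-Lipschitz in each coordinate, and $1/4\le g_t\le(1+8^k)/4\le e^\kappa$. Hence (2) holds.

Within each cell and group, $x_1$, $x_2$ and $F$ are independent. The mean of $F$ is $1/2$ for the treated and zero for the controls. Therefore, uniformly on the cube,

$$\hat\Delta^{(1)}=o_p(\rho),\qquad\hat\Delta^{(2)}=\lambda x_1/2+o_p(\rho).$$

Since $n_2\rho^2\to\infty$, Chebyshev's inequality also gives

$$n_2^{-1}\sum_m\tilde Y_m=o_p(\rho),\qquad n_2^{-1}\sum_mx_1(u_m^t)\tilde Y_m=\lambda/24+o_p(\rho).$$

Let $w\in[0,1]$ be the weight on $M_2$. Using Lemma 1(i), we obtain, uniformly in $w$,

$$\frac{C_n(w)-\|\tilde Y\|^2}{n_2}=\frac{\lambda^2(w^2-2w)}{48}+o_p(\rho^2),\qquad\frac{L_n(w)}{n_2}=\frac{\rho^2}{12}+\frac{\lambda^2w^2}{48}+o_p(\rho^2).$$

Thus $\hat w\to_p1$ and $L_n(\hat w)/L_n^*\to_p1+c_1^2/4$. Lemma 1(ii) with $q=1$ gives $\xi_n/(n_2r_n)\to_p2$. □

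### A.3 Proof of Theorem 2

The following lemma is the source of the logarithmic dependence on $B$.

**Lemma 2** *Let $J\ge1$, and suppose that $|f(u)-f(u')|\le\|u-u'\|_1$ on $[0,1]^p$. Then $\dim V_J\le(5J)^p$. For every $s\ge1$, some $v\in V_J$ satisfies*

$$\int_{[0,1]^p}\big(|f-v|-s/J\big)_+^2\le se^{-s}/J^2. \tag{9}$$

*Moreover, some $v\in V_J$ satisfies $\sup|f-v|\le Cp/J$.*

***Proof*** The cubes $k+[0,1)^p$ with $\|k\|_2^2\le pJ^2$ are disjoint. They lie in one orthant of a Euclidean ball of radius $(J+1)\sqrt p$. That orthant has volume at most $\{(\pi e/2)^{1/2}(J+1)\}^p\le(5J)^p$.

Extend $f$ to be even and 2-periodic in each coordinate. Then $\|\nabla f\|_2^2\le p$ almost everywhere. Let $Z$ be standard normal in $\mathbb R^p$, and put

$$\tau=\frac{s}{\pi^2pJ^2},\qquad f^\tau(u)=Ef(u+\sqrt\tau Z).$$

Let $X$ be uniform on the torus $(\mathbb R/2\mathbb Z)^p$ and independent of $Z$. For each fixed $y$, the point $X+y\sqrt\tau Z$ is again uniform and independent of $Z$. Two applications of Jensen's inequality, as in the Maurey–Pisier argument (Pisier 1986), give

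$$Ee^{\theta(f^\tau-f)(X)}\le\int_0^1E\exp\{\theta\sqrt\tau\,Z'\nabla f(X+y\sqrt\tau Z)\}\,dy\le e^{\theta^2p\tau/2},\qquad\theta\in\mathbb R.$$

Hence $P(|f-f^\tau|(X)>y)\le2e^{-y^2/(2p\tau)}$. Integrating this bound yields

$$\int(|f-f^\tau|-s/J)_+^2\le4p\tau\,e^{-s^2/(2p\tau J^2)}\le\frac{4se^{-s}}{\pi^2J^2}. \tag{10}$$

Write $f=\sum a_k\phi_k$. Parseval's identity gives $\sum\pi^2\|k\|_2^2a_k^2\le p$. The coefficients of $f^\tau$ are $a_ke^{-\pi^2\|k\|_2^2\tau/2}$. Its orthogonal projection $v$ onto $V_J$ therefore satisfies

$$\int(f^\tau-v)^2\le\frac{e^{-s}}{\pi^2J^2}. \tag{11}$$

Since $2\sqrt s+1\le\pi\sqrt s$, (10), (11) and the triangle inequality prove (9).

For the last assertion, we use the Jackson kernel. It is an even probability density on $[-1,1]$ that is a cosine polynomial of degree at most $J$ and has first absolute moment at most $C/J$ (DeVore and Lorentz 1993, Chapter 7). Convolving $f$ with it in each coordinate gives an element of $V_J$ within $Cp/J$ of $f$. □

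*Step 1: feasibility when $\log B\le p$.* We use the following case of Theorem 1.1 of Tropp (2012). Suppose that independent positive semidefinite $D\times D$ matrices have norms at most $b$, and that their expectations sum to $I$. Then their sum has spectrum in $[1/2,2]$ with probability at least $1-2De^{-1/(8b)}$.

For large $n$ we have $J\ge1$, so $D=\dim V_J\le(\underline c/20)^pn_2$. Also $\|\phi\|^2\le2^pD$ and $\Sigma=\int\phi\phi'g_t\succeq\underline cI$. Both matrices

$$\sum_{T_i=t}\phi(u_i)\phi(u_i)',\qquad\sum_{T_i=c}\frac{g_t(u_i)}{g_c(u_i)}\phi(u_i)\phi(u_i)'$$

have expectation $n\Sigma$. After multiplication on both sides by $(n\Sigma)^{-1/2}$, their summands have norms at most

$$\frac{B2^pD}{\underline c^2n}\le\frac{(e\underline c/10)^p}{2\underline c\log n}\le\frac1{16\log n}.$$

Hence $\gamma_i=4g_t(u_i)/g_c(u_i)$ meets the first constraint in (4) with probability tending to one. The sum of these weights has mean at most $4n$ and variance at most $16nB/\underline c=o(n^2)$. Consequently, with probability tending to one,

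$$\text{(4) is feasible, and its solution has }\Gamma\le4B/\underline c. \tag{12}$$

*Step 2: noise.* Let $B$ now be arbitrary, and work on the event that (4) is feasible. Write $\tilde f_c=\bar f+\bar\varepsilon$, where the two terms are the weighted fits to $f_c$ and to the errors.

Let $M=\sum_{T_i=c}\gamma_i\phi(u_i)\phi(u_i)'$, with pseudoinverse $M^+$. Let $\Phi$ have rows $\phi(u_m^t)'$. By (4), $\Phi'\Phi\preceq M$. The conditional covariance of $(\bar\varepsilon(u_m^t))_m$ is therefore at most

$$\Phi M^+\Big\{\sum_{T_i=c}\gamma_i^2\phi(u_i)\phi(u_i)'\Big\}M^+\Phi'\preceq\Gamma\,\Phi M^+\Phi'\preceq\Gamma I.$$

Including the treated errors, the noise in $\Pi(\check Y-\Delta)$ has conditional mean square at most $(p+1)(1+\Gamma)\le Cpe^p$. Since $h\to0$ and $p\ge2$, this is $O(h^{2-p})=O(n_2h^2)$.

*Step 3: bias.* For $v\in V_J$, the function $\bar f-v$ is the weighted projection of $f_c-v$. By (4),

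$$\sum_{T_i=t}(f_c-\bar f)^2(u_i)\le2\sum_{T_i=t}(f_c-v)^2(u_i)+2\sum_{T_i=c}\gamma_i(f_c-v)^2(u_i). \tag{13}$$

If $\log B\le p$, take $v$ from (9) with $s=2\kappa$. Then $|f_c-v|\le2\kappa/J+\chi$, where $\int\chi^2\le2\kappa/(BJ)^2$. The right side of (13) is at most

$$Cn\kappa^2/J^2+C(1+\Gamma)\sum_{i=1}^n\chi(u_i)^2.$$

The last sum has expectation at most $4n\kappa/(BJ^2)$. By (12), the whole expression is $O_p(n\kappa^2h^2)$.

If $\log B>p$, then $\kappa=p$. The last assertion of Lemma 2 and $\sum\gamma_i\le5n$ give the same bound.

By (7), each treated observation is selected for a pair with conditional probability at most $10n_2/(\underline cn)$. Since $\bar f$ does not depend on the pairing,

$$\sum_m(f_c-\bar f)^2(u_m^t)=O_p(n_2\kappa^2h^2).$$

Together with Step 2 and Lemma 1(iii), this proves the theorem on the event of feasibility. The complementary event is negligible if $\log B\le p$. If $\log B>p$, Theorem 1(i) applies on it and gives the required bound. □

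### A.4 Proof of Theorem 3

**Lemma 3** *Let $d\ge1$ be an integer and let $0<\alpha<1$. There is a finitely valued random pair $(y,\zeta)\in[\alpha/2,1/2]\times\{-1,1\}$ such that*

$$E(\zeta y^k)=0\quad(1\le k\le d),\qquad E\zeta=1\Big/\cosh\Big(d\log\frac{1+\sqrt\alpha}{1-\sqrt\alpha}\Big).$$

***Proof*** Let $\mathcal T$ be the Chebyshev polynomial of degree $d$ transplanted to $[\alpha/2,1/2]$. Denote its extremal points by $y_0<\dots<y_d$, and choose its sign so that $\mathcal T(y_j)=(-1)^j$.

The Lagrange coefficients $l_j=\prod_{i\ne j}y_i/(y_i-y_j)$ have signs $(-1)^j$. They satisfy $\sum_jl_jQ(y_j)=Q(0)$ for every polynomial $Q$ of degree at most $d$. In particular, $\sum|l_j|=\mathcal T(0)$, which is the displayed hyperbolic cosine. Give $(y_j,(-1)^j)$ probability $|l_j|/\mathcal T(0)$. □

*Step 1: parameters.* Take $d=\lceil\log n/p\rceil$ under (a), and $d=\lceil2/\eta\rceil$ under (b). Put

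$$\ell=e^{-6}n^{-(1+1/d)/p},\qquad R_0=p\ell,\qquad\delta=\kappa\ell/8.$$

In both cases, $d=O(e^{\kappa/8})$ and $r_n=O(\delta^2)$. We may assume $r_n\ge\min(\delta^2,1/24)$. Since $p\to\infty$, we then have $r_n\ge n^{-o(1)}$ and $n_2r_n\to\infty$.

An $\ell_1$ ball of radius $R_0$ has volume

$$v_0=(2R_0)^p/p!\le(2e\ell)^p\le e^{-4p}n^{-1-1/d}. \tag{14}$$

For $\alpha\in[(d+1)^{-2},1/4]$, set

$$\beta=\alpha e^{-\alpha}(1-\delta/R_0)^p\ge\tfrac34\alpha e^{-\kappa/4}.$$

Then $1+1/\alpha+1/\beta=O(e^{\kappa/2})$. Fix $\kappa_0$ so that this quantity is at most $e^\kappa$ whenever $\kappa\ge\kappa_0$. If the sequence $\kappa$ is bounded, take $\kappa_0$ above its bound.

Choose $\alpha=1/4$ under (b) or when $\kappa<\kappa_0$; in these cases $d$ is bounded. Otherwise choose $\alpha=(d+1)^{-2}$, for which Lemma 3 gives $E\zeta\ge1/\cosh2$. Thus $E\zeta$ is always bounded away from zero.

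*Step 2: a random distribution.* Let $\{X_j\}$ be a Poisson process in $\mathbb R^p$ with intensity $\alpha/v_0$. Attach independent marks $(y_j,\zeta_j)$ with the law in Lemma 3. All distances below are in $\ell_1$.

Let $A_j$ be the set of points that are at distance less than $R_0$ from $X_j$ and strictly closer to $X_j$ than to any other centre. Put $A=\bigcup_jA_j$. Let $A^\circ$ be the set of points that have exactly one centre within distance $R_0$, that centre being within distance $R_0-\delta$. For every $u$,

$$P(u\in A)\le\alpha,\qquad P(u\in A^\circ)=\beta.$$

Define

$$\psi_j(u)=\min\Big\{1,\ \delta^{-1}\Big[\min\big(R_0,\min_{k\ne j}\|u-X_k\|_1\big)-\|u-X_j\|_1\Big]_+\Big\},\qquad F=\sum_j\zeta_j\psi_j.$$

Each $\psi_j$ is $(2/\delta)$-Lipschitz and vanishes outside $A_j$. The $A_j$ are disjoint, so $|F|\le1$ and $F$ is $(4/\delta)$-Lipschitz. Also $|F|=1$ on $A^\circ$.

Set $y(u)=y_j$ on $A_j$, and $y(u)=1/2$ outside $A$. Let

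$$W=\begin{cases}1+1_A/\alpha+1_{A^\circ}/\beta,&\kappa\ge\kappa_0,\\ 1,&\kappa<\kappa_0,\end{cases}\qquad\quad \bar W=\int_{[0,1]^p}W.$$

Put $\rho=(24r_n)^{1/2}\le1$ and $\lambda=c_1\rho$. Since $\rho=O(\delta)$, we can fix $c_1\in(0,1]$ so that $\lambda(1+2/\delta)\le1$. For $\theta\in\{-1,1\}$, take standard normal errors and

$$g_t=W(1-y)/\bar W,\qquad g_c=Wy/\bar W,\qquad f_t=\lambda x_1+\rho x_2,\qquad f_c=\theta\lambda x_1F. \tag{15}$$

The regression functions satisfy (2), and $g_c\le g_t\le e^\kappa\le B$. If $\kappa<\kappa_0$, then $g_c\ge1/8$. Otherwise $Wy\ge1/2$, so $g_c\ge1/8$ provided that $\bar W\le4$. Thus (15) belongs to $\mathcal P_n$ whenever $\bar W\le4$.

The propensity score is $1-y$, and the marginal covariate density is $W/\bar W$. They obey the additional restrictions stated in the theorem. Let $\mathbb P_\theta$ denote the joint law of the marked process and the data.

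*Step 3: averages.* Let $\Xi$ be $W$, $Wy$ or $W(1-y)$, or one of these multiplied by $F$. This random field is stationary and bounded by $e^p$. Its value at $u$ depends only on the marked centres within distance $R_0$ of $u$. Values at distance greater than $2R_0$ are therefore independent. For any cell $Q_m$ and any deterministic $\varphi$ with $|\varphi|\le1$, (14) gives

$$\operatorname{var}\Big(n_2\int_{Q_m}\Xi\varphi\Big)\le n_2e^{2p}2^pv_0\le e^{-p}\to0. \tag{16}$$

Since $EW\le3$, it follows that $\bar W\le4$ with probability tending to one.

Both $W$ and $|F|$ depend only on the positions of the centres. Lemma 3 therefore gives, at every point,

$$E(WyF)=0,\qquad\mu:=\frac{E\{W(1-y)F\}}{E\{W(1-y)\}}=\frac{E(W|F|)\,E\zeta}{E\{W(1-y)\}}.$$

We have $E(W|F|)\ge1$ if $\kappa\ge\kappa_0$. Otherwise $E(W|F|)\ge\beta\ge(3/16)e^{-\kappa_0/4}$. Hence $c_2\le\mu\le1$ for a constant $c_2>0$.

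The cell averages of $Wy$ and $W(1-y)$ are at least $1/8$. By (16), the conditional mean of $\varphi F$ for a treated observation in $Q_m$ differs from $\mu n_2\int_{Q_m}\varphi$ by $o(1)$ in $L^1$, uniformly in $m$. The same argument applies to $\varphi$, to the controls, and to the whole cube. Chebyshev's inequality for the sampling variation now yields the following sample averages under either $\mathbb P_\theta$, each up to $o_p(1)$:

| Observations | Average of $\varphi$ | Average of $\varphi F$ |
|---|---|---|
| All treated, or the $n_2$ selected treated | $\int\varphi$ | $\mu\int\varphi$ |
| All controls | $\int\varphi$ | $0$ |

*Step 4: the loss.* Apply these averages to monomials in $x_1,x_2$ of degree at most two. As $n\rho^2\to\infty$, we obtain, uniformly on the cube,

$$\hat\Delta^{(1)}=o_p(\rho),\qquad\hat\Delta^{(2)}=\lambda x_1+o_p(\rho).$$

The treatment effect is $\Delta=\lambda x_1(1-\theta F)+\rho x_2$. With $w$ denoting the weight on $M_2$, it follows that, uniformly in $w\in[0,1]$,

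$$\frac{L_n(w)}{n_2}=\frac{\lambda^2(w-1+\theta\mu)^2+\rho^2}{12}+\lambda^2\nu+o_p(\rho^2). \tag{17}$$

Here $\nu\in[0,1]$ is the average of $x_1^2(F-\mu)^2$ over the selected treated observations.

By (17) and Lemma 1(ii) with $q=1$, we have $L_n^*\le2n_2\rho^2$ and $\xi_n\ge n_2r_n$ with probability tending to one.

Call $w$ *wrong* if $\theta=1$ and $w\ge1-\mu/2$, or if $\theta=-1$ and $w<1-\mu/2$. In the first case compare $w$ with the weight $1-\mu$, and in the second with the weight $1$. By (17), a wrong weight satisfies

$$L_n(w)-L_n^*\ge n_2\{\lambda^2\mu^2/48-o_p(\rho^2)\}.$$

With probability tending to one, every wrong weight therefore has loss ratio greater than $1+\epsilon$, where $\epsilon=c_1^2c_2^2/100$.

*Step 5: the data do not reveal $\theta$.* Disclose the positions of the centres, and hence the marginal covariate density. Given the positions, the covariates are independent of the marks, and their law does not involve $\theta$.

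Each $A_j$ has covariate probability at most $e^pv_0$, and these probabilities sum to at most one. By (14), the chance that some $A_j$ contains more than $d$ observations is at most

$$n^{d+1}(e^pv_0)^d\le e^{-3pd}\to0.$$

Condition on positions and covariates for which this does not occur. The labels and responses in different $A_j$ are then independent, and those outside $A$ have a law free of $\theta$. Within one $A_j$, the joint density of labels and responses, at a configuration with $k_t$ treated observations and $k_c$ controls, is

$$E\{(1-y)^{k_t}y^{k_c}\Lambda(\theta\zeta)\}. \tag{18}$$

Here $k_t+k_c\le d$, and $\Lambda(\pm1)$ is the normal likelihood of the responses when $f_c=\pm\lambda x_1\psi_j$ on $A_j$.

If $k_c=0$, then $\Lambda$ is constant. If $k_c\ge1$, write $\Lambda(\theta\zeta)=\Lambda_0+\theta\zeta\Lambda_1$. The polynomial $(1-y)^{k_t}y^{k_c}$ has degree at most $d$ and no constant term, so Lemma 3 removes the term containing $\theta$. In both cases, (18) is free of $\theta$.

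The pairing is generated from the sample by the same mechanism under both hypotheses. Thus the total variation distance between the two laws of the data tends to zero, and

$$\mathbb P_1(\bar w\text{ is wrong})+\mathbb P_{-1}(\bar w\text{ is wrong})\ge1-o(1).$$

One of these probabilities is at least $1/2-o(1)$. Apart from a component of mass $o(1)$, each $\mathbb P_\theta$ is a mixture over $\mathcal P_n$. Step 4 now gives (6). □

### A.5 Proof of Theorem 4

*Part (i).* For any $b_n\in[1,p]$, the conditions $b_nn^{-1/p}\to0$ and $b_n(\log n/n)^{1/p}\to0$ are equivalent. Indeed, both hold along indices with $p\le(\log n)^{1/2}$, and $(\log n)^{1/p}\to1$ along the other indices. Either condition implies $p=o(\log n)$. Theorems 2 and 1(i) now give the two sufficiency statements.

Suppose that $\kappa n^{-1/p}$ is bounded away from zero along a subsequence. There $p\to\infty$ and $\log n/p\le\log\kappa+O(1)$. Theorem 3(a) applies and rules out every weight choice.

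Suppose that $(\kappa p)^{1/2}n^{-1/p}$ is bounded away from zero along a subsequence, so that again $p\to\infty$. Along a further subsequence, either $p=o(\log n)$ or $p/\log n$ is bounded away from zero. In the first case Theorem 1(ii) rules out OPT. In the second, the preceding paragraph does.

*Part (ii).* Since $\kappa\le p$, the assumption gives $\log n=O(e^{2p})$. Hence $p\to\infty$ and $(\log n)^{1/p}=O(1)$. If $\kappa^2n^{-2/p}=o(r_n)$, then $p=o(\log n)$ and $\kappa^2h^2=o(r_n)$, so Theorem 2 applies. Otherwise, Theorem 3(a) applies along a subsequence. □
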